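\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}^\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathsf{e}}
\DeclareMathOperator{\dist}{dist}

\title{The sharp convergence exponent of the Sinkhorn geodesic distance\\ for finitely supported measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

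\begin{abstract}
The Sinkhorn Riemannian metric is obtained from the Hessian of the Sinkhorn divergence. Mordant and Xu showed that on $N$ particles whose squared distances are at least $c$, it agrees with the Wasserstein metric up to $O(\eps^{-1}e^{-c/\eps})$. We ask whether this particle geometry contains the shortest paths between its points, as it does at $\eps=0$, and show that it does not. For any two finitely supported measures on $\R^d$ that are not translates of each other, we prove that the Sinkhorn geodesic distance $d_\eps$ satisfies
\[
W_2^2-d_\eps^2=\exp\big(-(2R_*^2+o(1))/\eps\big).
\]
Here $R_*$ is the largest radius to which the atoms can be inflated while the optimal plan stays cyclically monotone. For a generic matching on the line the exponent is $c/2$, and in higher dimensions it can be an arbitrarily small fraction of $c$. When $R_*>0$ and $\eps$ is small, every minimizing geodesic has more than $N$ support points for a set of times of positive measure, and sends exponentially small mass to distance $R_*-o(1)$ from the Wasserstein particles.
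\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be compact and $\eps>0$. The entropic transport cost between $\mu,\nu\in\mathcal P(\X)$ is
\[
\mathrm{OT}_\eps(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\,d\pi+\eps\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),
\]
and $\eps=0$ gives the squared Wasserstein distance $W_2(\mu,\nu)^2$. Subtracting the self-transport costs yields the \emph{Sinkhorn divergence} \cite{GPC,Feydy}
\[
S_\eps(\mu,\nu):=\mathrm{OT}_\eps(\mu,\nu)-\tfrac12\mathrm{OT}_\eps(\mu,\mu)-\tfrac12\mathrm{OT}_\eps(\nu,\nu).
\]
Lavenant et al.\ \cite{LLMST} used the expansion $S_\eps(\mu_0,\mu_t)\sim t^2g^\eps_{\mu_0}(\dot\mu_0,\dot\mu_0)$ to define a Riemannian metric $g^\eps$ on $\mathcal P(\X)$. They showed that its geodesic distance $d_\eps$ is attained by minimizing paths, and that translations are geodesics. Discretizations of $d_\eps$ at fixed $\eps$ are studied in \cite{LLS}, where mass splitting is reported in numerical experiments.

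The limit $\eps\to0$ of the tensor $g^\eps$ was established by Mordant and Xu \cite{MX} for finitely supported measures, and then by Xu \cite{Xu} for bounded densities with finite Fisher information. The setting of \cite{MX} is a family of $N$ distinct particles with fixed weights. If $c$ is their smallest squared distance, then $g^\eps$ differs from the flat Wasserstein metric by $O(\eps^{-1}e^{-c/\eps})$. Each derivative costs one more power of $\eps$, so the Christoffel symbols and the curvature of the particle manifold converge as well.

These are statements about the intrinsic geometry of a submanifold of $\mathcal P(\X)$. At $\eps=0$ nothing is lost by this restriction: if the optimal plan is a matching, the Wasserstein geodesic just moves the $N$ particles. This raises the following question. \emph{Does a Sinkhorn geodesic between two such configurations also move $N$ particles, and is $e^{-c/\eps}$ the accuracy with which $d_\eps$ approximates $W_2$?} We are not aware of earlier work on it. We answer both parts in the negative and find the correct exponent, in the following setting.

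\begin{assumption}\label{assump}
The probability measures $\nu_0,\nu_1$ on $\R^d$ are finitely supported and are not translates of each other. Fix a $W_2$-optimal plan $\sum_{k=1}^Na_k\delta_{(x_k,y_k)}$ between them, with $a_k>0$ and distinct pairs $(x_k,y_k)$. Set
\begin{align*}
\Gamma_R&:=\{(x_k+\zeta,\,y_k+\zeta):1\le k\le N,\ |\zeta|\le R\},\\
R_*&:=\sup\{R\ge0:\Gamma_R\text{ is cyclically monotone}\}.
\end{align*}
The set $\X$ is compact and convex, and its interior contains the closed balls of radius $R_*$ around all $x_k$ and $y_k$.
\end{assumption}

The radius $R_*$ is finite. It is positive whenever the optimal plan is unique and is a bijection between the supports, for instance for generic uniform measures on $N$ points. We show that $d_\eps(\nu_0,\nu_1)<W_2(\nu_0,\nu_1)$ for all small $\eps$, and that
\[
\lim_{\eps\to0}\eps\log\big(W_2(\nu_0,\nu_1)^2-d_\eps(\nu_0,\nu_1)^2\big)=-2R_*^2 .
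\]
The energy is saved by new particles of mass about $e^{-2R_*^2/\eps}$. They appear at distance about $R_*$ from one atom, travel in a straight line, and are absorbed at the same distance from another atom. We also show that every minimizing geodesic has to send mass that far from the atoms.

The closest earlier result concerns a different distance. Ding and Niles-Weed \cite{DNW} proved that Gaussian smoothing changes $W_2$ by an exponentially small amount when the optimal plan is a unique perfect matching. Their bounds involve a robust form of cyclical monotonicity. Our $R_*$ is a variant of their robustness radius, in which a cycle may use several points of each ball. The idea of rerouting a little mass along a violating cycle is also theirs. In our problem the endpoints are not smoothed, so this mass has to be created along the path, and its cost in the metric $g^\eps$ determines the exponent. Exponential convergence of the static problem $\mathrm{OT}_\eps$ on finite sets is treated in \cite{Weed}.

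Section \ref{sec:prelim} collects background and the properties of $R_*$. Section \ref{sec:dist} computes the exponent, and Section \ref{sec:geod} describes the support of the geodesics.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sinkhorn geodesics}

The facts in this subsection are from \cite{LLMST}; they are summarized in \cite[Section 2.3]{LLS}. Let $\kappa(x,y):=e^{-|x-y|^2/\eps}$ and let $\HH$ be its reproducing kernel Hilbert space on $\X$. For each $\mu\in\mathcal P(\X)$ there is a unique measure $\alpha\ge0$ such that
\begin{equation}\label{eq:alpha}
\mu=\beta\alpha,\qquad \beta:=\int\kappa(x,\cdot)\,d\alpha(x)\in\HH .
\end{equation}
The entropic self-transport plan of $\mu$ is $\pi:=\kappa\cdot(\alpha\otimes\alpha)$. Conversely, every $\alpha\ge0$ for which $\pi$ has mass one defines a probability measure through \eqref{eq:alpha}. Let $K$ be the Markov operator of $\pi$, so that
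\[
\langle u,(I-K)u\rangle_{L^2(\mu)}=\frac12\int(u(x)-u(y))^2\,d\pi(x,y).
\]

A path $(\mu_t)_{t\in[0,1]}$ is \emph{admissible} if $t\mapsto\beta_t$ belongs to $H^1((0,1);\HH)$. For almost every $t$ the function $h:=\dot\beta/\beta$ then has $\mu$-mean zero, and the squared speed of the path is
\begin{equation}\label{eq:metric}
g^\eps_t=\frac\eps2\|\dot\beta\|_\HH^2+\eps\,\langle h,(I-K)^{-1}h\rangle_{L^2(\mu)} .
\end{equation}
Its energy is $\En:=\int_0^1g_t^\eps\,dt$. By definition, $d_\eps(\nu_0,\nu_1)^2$ is the infimum of $\En$ over admissible paths from $\nu_0$ to $\nu_1$. The infimum is attained, and we call the minimizers \emph{minimizing geodesics}. We use the inverse in \eqref{eq:metric} only through the variational formula
\begin{equation}\label{eq:dual}
\langle h,(I-K)^{-1}h\rangle=\sup_{u\in L^2(\mu)}\big\{2\langle u,h\rangle-\langle u,(I-K)u\rangle\big\}.
\end{equation}

\subsection{Notation and assumptions}

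Assumption \ref{assump} is in force throughout. We abbreviate $W_2=W_2(\nu_0,\nu_1)$ and $d_\eps=d_\eps(\nu_0,\nu_1)$. Balls $B(x,R)$ are closed. For $1\le k\le N$, put
\[
v_k:=y_k-x_k,\qquad z_k(t):=x_k+tv_k,\qquad \ell_k(t,z):=v_k\cdot z-\tfrac t2|v_k|^2 .
\]
Then $W_2^2=\sum_ka_k|v_k|^2$, and for every $p\in\R^d$,
\begin{equation}\label{eq:ell}
\ell_k(t,p+tv_k)-\ell_k(0,p)=\tfrac t2|v_k|^2 .
\end{equation}
The distance to the Wasserstein particles is $r_t(z):=\min_{k\le N}|z-z_k(t)|$. We often omit the variable $t$. Constants $C$ may change from line to line and may depend on the data and on fixed parameters. They never depend on $\eps$, on $t$ or on the path.

\subsection{The inflated plan}

Recall that $\Gamma\subset\R^d\times\R^d$ is cyclically monotone if $\sum_i|q_i-p_i|^2\le\sum_i|q_{i+1}-p_i|^2$ for every finite cyclically indexed family $(p_i,q_i)\in\Gamma$. The set $\Gamma_0$ has this property by optimality \cite{Villani}. For $\Gamma_R$ it reduces to a finite condition on the numbers
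\[
\Lambda_{kl}(R):=\min\Big\{\tfrac12|q-p|^2+\ell_k(0,p)-\ell_l(1,q):\ p\in B(x_k,R),\ q\in B(y_l,R)\Big\}.
\]
When $k=l$ the minimized expression equals $\frac12|q-p-v_k|^2$, so $\Lambda_{kk}=0$.

\begin{lemma}\label{lem:radius}
\begin{enumerate}[label=(\roman*)]
\item $\Gamma_R$ is cyclically monotone if and only if $\sum_i\Lambda_{k_ik_{i+1}}(R)\ge0$ for every cycle of distinct indices $k_1,\dots,k_n$, where $k_{n+1}=k_1$.
\item If $v_k\ne v_l$, then $|x_k-x_l|\ge2R_*$ and $|y_k-y_l|\ge2R_*$. In particular, $R_*<\infty$.
\item If the optimal plan is unique and is a bijection between the supports, then $R_*>0$.
\item If $R_*>0$, then $z_1(t),\dots,z_N(t)$ are distinct for every $t\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $(p_i,q_i)$ lies in the $k_i$-th piece of $\Gamma_R$, then \eqref{eq:ell} gives
\[
\frac12\sum_i\big(|q_{i+1}-p_i|^2-|q_i-p_i|^2\big)=\sum_i\Big(\tfrac12|q_{i+1}-p_i|^2+\ell_{k_i}(0,p_i)-\ell_{k_{i+1}}(1,q_{i+1})\Big).
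\]
This is at least $\sum_i\Lambda_{k_ik_{i+1}}(R)$. Every cycle splits into cycles of distinct indices, so the condition is sufficient. Conversely, take a cycle of indices and minimizers for the $\Lambda_{k_ik_{i+1}}(R)$. These give an entry point and an exit point in each piece visited. Join the two by $J$ equal steps inside that piece, which is convex. Such a step contributes $\frac12|p_{i+1}-p_i|^2=O(J^{-2})$ to the right-hand side. Letting $J\to\infty$ proves necessity.

(ii) Suppose $|x_k-x_l|<2R$. Let $p=(x_k+x_l)/2$ and $p'=p+\tau(v_k-v_l)$ with $\tau>0$ small. Then $(p,p+v_k)$ and $(p',p'+v_l)$ lie in $\Gamma_R$, and
\[
(p-p')\cdot(p+v_k-p'-v_l)=-\tau(1-\tau)|v_k-v_l|^2<0 .
\]
So $\Gamma_R$ is not monotone. The argument for $y_k,y_l$ is symmetric. Since $\nu_1$ is not a translate of $\nu_0$, the $v_k$ are not all equal, and $R_*<\infty$.

(iii) At $R=0$ every sum in (i) with $n\ge2$ is positive, since otherwise rerouting mass along the cycle would give a second optimal plan. These finitely many sums are continuous in $R$.

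(iv) By (ii), the $x_k$ are distinct and so are the $y_k$. Monotonicity of $\Gamma_0$ gives $|z_k-z_l|^2\ge(1-t)^2|x_k-x_l|^2+t^2|y_k-y_l|^2$.
\end{proof}

The classical construction of potentials for cyclically monotone sets \cite{Rock} now gives a Hamilton--Jacobi subsolution that is affine near each particle.

\begin{lemma}\label{lem:HJ}
Let $0<R<R_*$. There is a bounded Lipschitz function $\varphi^0$ on $[0,1]\times\R^d$, smooth in $z$ with bounded Hessian, and there are constants $c_k$, such that
\[
2\partial_t\varphi^0+|\nabla\varphi^0|^2\le0\ \text{ a.e.},\qquad \varphi^0(t,\cdot)=\ell_k(t,\cdot)+c_k\ \text{ on }B(z_k(t),R).
\]
In particular, $2\int\varphi^0(1,\cdot)\,d\nu_1-2\int\varphi^0(0,\cdot)\,d\nu_0=W_2^2$.
\end{lemma}

\begin{proof}
Fix $R'\in(R,R_*)$. The edge lengths $\Lambda_{kl}(R')$ have no negative cycle. Hence the shortest-path distances $c_k$ from the index $1$ satisfy $c_l-c_k\le\Lambda_{kl}(R')$. In this proof, replace $\ell_k$ by $\ell_k+c_k$. Then $\ell_l(1,q)-\frac12|q-p|^2\le\ell_k(0,p)$ for $p\in B(x_k,R')$ and $q\in B(y_l,R')$, with equality if $l=k$ and $q=p+v_k$. For large $L$, the function
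\[
\phi_0(p):=\max\Big\{-L,\ \max_l\max_{q\in B(y_l,R')}\big(\ell_l(1,q)-\tfrac12|q-p|^2\big)\Big\}
\]
is therefore bounded, Lipschitz, and equal to $\ell_k(0,\cdot)$ on $B(x_k,R')$.

Let $\phi_t(z):=\inf_p\{\phi_0(p)+|z-p|^2/(2t)\}$. This Hopf--Lax semigroup is bounded, Lipschitz in $(t,z)$, and solves $2\partial_t\phi+|\nabla\phi|^2=0$ a.e.\ \cite[Section 3.3]{Evans}. By construction, $\phi_1\ge\ell_l(1,\cdot)$ on $B(y_l,R')$. For $p\in B(x_k,R')$ it follows that
\[
\ell_k(1,p+v_k)-\tfrac{1-t}2|v_k|^2\le\phi_t(p+tv_k)\le\ell_k(0,p)+\tfrac t2|v_k|^2 .
\]
Both bounds equal $\ell_k(t,p+tv_k)$. Let $\varphi^0$ be the convolution of $\phi$ in $z$ with an even mollifier supported in $B(0,R'-R)$. This preserves affine functions, and Jensen's inequality gives the differential inequality. The last claim follows from \eqref{eq:ell}.
\end{proof}

\section{Convergence of the Sinkhorn geodesic distances}\label{sec:dist}

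We now state the main theorem.

\begin{theorem}[The exponent of $W_2^2-d_\eps^2$]\label{thm:main}
For all sufficiently small $\eps$ we have $d_\eps<W_2$, and
\[
\lim_{\eps\to0}\eps\log\big(W_2^2-d_\eps^2\big)=-2R_*^2 .
\]
\end{theorem}

In particular, $R_*$ does not depend on the choice of optimal plan. The theorem does not identify subexponential factors. When $R_*=0$, it says that the gap is positive and is not exponentially small.

\begin{remark}[Comparison with the particle manifold]
Suppose $R_*>0$ and let $c:=\min_t\min_{k\ne l}|z_k(t)-z_l(t)|^2$. By \cite[Theorem 3.1]{MX}, the path $\sum_ka_k\delta_{z_k(t)}$ has energy $W_2^2+O(\eps^{-1}e^{-c/\eps})$. If the velocities are distinct, the balls in Lemma \ref{lem:HJ} have disjoint interiors, so $2R_*^2\le c/2$. The true exponent is then at most half of the one seen on the particle manifold.
\end{remark}

\begin{example}[The line]
Let $x_1<\dots<x_N$ and $y_1<\dots<y_N$, with $v_k\ne v_{k+1}$ for all $k$. Then $\sqrt c$ is the smallest gap in the two configurations. For $2R\le\sqrt c$ the set $\Gamma_R$ is monotone, which on the line implies cyclical monotonicity. Together with Lemma \ref{lem:radius}(ii), this gives $R_*=\sqrt c/2$. Hence
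\[
W_2^2-d_\eps^2=e^{-(c/2+o(1))/\eps}.
\]
\end{example}

\begin{example}[A rotating pair]
Let $0<b<1$, $x_\pm=\pm(1,-b)$ and $y_\pm=\pm(1,b)$, with equal weights. Here $c=4$. By convexity and symmetry,
\[
\Lambda_{+-}(R)=\Lambda_{-+}(R)=2\min_{p\in B(x_+,R)}\big(p_1^2+2bp_2+b^2\big).
\]
So $R_*$ is the distance from $x_+$ to the parabola $p_1^2+2bp_2+b^2=0$. This parabola contains $(b,-b)$, and thus $R_*\le1-b$. As $b\to1$ the exponent tends to zero, although the particles stay at distance at least $2$.
\end{example}

Theorem \ref{thm:main} is a consequence of two estimates. The mass terms in the second one will be used in Section \ref{sec:geod}.

\begin{proposition}[Upper bound]\label{prop:upper}
If $\gamma>2R_*^2$, then $d_\eps^2\le W_2^2-e^{-\gamma/\eps}$ for all small $\eps$.
\end{proposition}

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $0<R<R_*$.
\begin{enumerate}[label=(\roman*)]
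\item If $\gamma<2R^2$, then for all small $\eps$, every admissible path from $\nu_0$ to $\nu_1$ satisfies
\[
\En\ge W_2^2-e^{-\gamma/\eps}+\eps^3\int_0^1\mu_t(r_t\ge R)\,dt .
\]
\item If $0<s<R$ and $\gamma<2R^2+2(R-s)^2$, then for all small $\eps$, every such path satisfies
\[
\En\ge W_2^2-e^{-\gamma/\eps}-\frac C\eps\int_0^1\mu_t(r_t>s)\,dt .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:upper} gives the strict inequality and shows that the lower limit is at least $-2R_*^2$. If $R_*=0$, the upper limit is at most $0$ because the gap is bounded by $W_2^2$. If $R_*>0$, apply Proposition \ref{prop:lower}(i) and let $\gamma\uparrow2R^2$ and $R\uparrow R_*$.
\end{proof}

\subsection{Bounding $d_\eps$ from above}

The following informal count explains the exponent. A new particle of mass $m$ at distance $R$ from an atom is joined to it, in the self-transport plan, by an edge of weight about $\sqrt m\,e^{-R^2/\eps}$. For $m=e^{-2R^2/\eps}$ this weight is of order $m$, and filling the particle through the edge costs $O(\eps m)$. If $R>R_*$, such particles can shortcut the optimal plan and save a fixed multiple of $m$.

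To make this rigorous we need a bound on $g^\eps$ for particles with varying masses. As in \cite[Lemma 3.4]{MX}, we control $(I-K)^{-1}$ by the energy of an edge flow, which is Thomson's principle.

\begin{lemma}\label{lem:flow}
Let $\alpha_t=\sum_kw_k(t)\delta_{z_k(t)}$ be a finite sum, where the points $z_k(t)\in\X$ move with constant velocities $v_k$ and may coincide. Assume that the $w_k$ are Lipschitz on $[0,1]$ and positive on $(0,1)$, and that the numbers $\pi_{kl}:=w_kw_l\kappa(z_k,z_l)$ sum to one. Then the corresponding path is admissible. For almost every $t$, and every matrix $P$ with $P_{kl}+P_{lk}=\dot\pi_{kl}$ and $\sum_lP_{kl}=0$,
\[
g_t^\eps\le\sum_{k,l}\Big(\pi_{kl}\,v_k\cdot v_l+2P_{kl}\,v_k\cdot(z_l-z_k)-\frac\eps2\,\frac{P_{kl}P_{lk}}{\pi_{kl}}\Big).
\]
\end{lemma}

\begin{proof}
The curves $t\mapsto\kappa(z_k(t),\cdot)\in\HH$ are smooth, so the path is admissible. Put
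\[
B_{kl}:=\frac{\dot w_l}{w_l}+\frac2\eps\,v_l\cdot(z_k-z_l).
\]
Differentiating $\pi_{kl}$, $\beta_t$ and $\langle\beta_t,\beta_s\rangle_\HH=\sum_{k,l}w_k(t)w_l(s)\kappa(z_k(t),z_l(s))$ gives
\[
\dot\pi_{kl}=\pi_{kl}(B_{kl}+B_{lk}),\qquad w_k\dot\beta(z_k)=\sum_l\pi_{kl}B_{kl},\qquad
\|\dot\beta\|_\HH^2=\sum_{k,l}\pi_{kl}\Big(B_{kl}B_{lk}+\frac2\eps v_k\cdot v_l\Big).
\]
Thus $J_{kl}:=\pi_{kl}B_{kl}-P_{kl}$ is antisymmetric and $\sum_lJ_{kl}=w_k\dot\beta(z_k)$. For any $u$, writing $u_k=u(z_k)$,
\[
2\langle u,h\rangle-\langle u,(I-K)u\rangle=\sum_{k,l}\Big(J_{kl}(u_k-u_l)-\frac{\pi_{kl}}2(u_k-u_l)^2\Big)\le\frac12\sum_{k,l}\frac{J_{kl}^2}{\pi_{kl}} .
\]
By \eqref{eq:metric} and \eqref{eq:dual},
\[
g^\eps_t\le\sum_{k,l}\pi_{kl}v_k\cdot v_l+\frac\eps2\sum_{k,l}\Big(\pi_{kl}B_{kl}B_{lk}+\frac{J_{kl}^2}{\pi_{kl}}\Big).
\]
Since $J_{kl}^2=-J_{kl}J_{lk}$, the last summand equals $P_{kl}B_{lk}+P_{lk}B_{kl}-P_{kl}P_{lk}/\pi_{kl}$. Finally, the rows of $P$ sum to zero, so $\sum_{k,l}P_{kl}B_{lk}=\frac2\eps\sum_{k,l}P_{kl}\,v_k\cdot(z_l-z_k)$.
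\end{proof}

The new particles may pass close to the atoms, where they interact strongly with them. We will choose the weights so that these interactions add up to an exact time derivative.

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $\rho_0$ be the smallest nonzero number among the $|x_k-x_l|$ and $|y_k-y_l|$ with $v_k\ne v_l$. Then $\rho_0>0$, and $\rho_0\ge2R_*$ by Lemma \ref{lem:radius}(ii). Choose $R_*<R<R'$ such that $2R'^2<\min(\gamma,\rho_0^2)$ and $\X$ contains all the balls $B(x_k,R)$ and $B(y_k,R)$. By Lemma \ref{lem:radius}(i), there are distinct indices $k_1,\dots,k_n$ and points $p_i\in B(x_{k_i},R)$, $q_i\in B(y_{k_{i+1}},R)$ with
\begin{equation}\label{eq:gain}
\sum_{i=1}^n\Big(|q_i-p_i|^2+2\ell_{k_i}(0,p_i)-2\ell_{k_{i+1}}(1,q_i)\Big)=:-\Delta<0 .
\end{equation}

\medskip\noindent\textbf{The path.}
Call the particles $k\le N$ \emph{atoms}. Add $n$ \emph{carriers} $z_{N+i}(t):=(1-t)p_i+tq_i$, with velocities $v_{N+i}=q_i-p_i$. Fix a small $\tau\in(0,\frac12)$, independent of $\eps$, and put
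\[
m:=e^{-2R'^2/\eps},\qquad\theta(t):=\min\{1,\ t/\tau,\ (1-t)/\tau\}.
\]
Let $b_k:=m\theta^2$ for carriers, $b_k:=a_k-m\theta^2$ for $k\in\{k_1,\dots,k_n\}$, and $b_k:=a_k$ for the other atoms. Define an antisymmetric matrix $j(t)$ by
\[
j_{k_i,N+i}=m(\theta^2)'\ \text{ on }(0,\tau),\qquad j_{k_{i+1},N+i}=m(\theta^2)'\ \text{ on }(1-\tau,1),
\]
with all entries not determined by these rules equal to zero. Then $\sum_kb_k=1$ and $\dot b_k+\sum_lj_{kl}=0$. We take $\tau$ small enough that $|z_k-z_l|\le R'$ whenever $j_{kl}\neq0$.

Let $\omega_{kl}:=2$ if $k\le N<l$, let $\omega_{kl}:=0$ if $l\le N<k$, and let $\omega_{kl}:=1$ otherwise. We choose the weights $w_k(t)$ so that
\begin{equation}\label{eq:balance}
\sum_l\omega_{kl}\pi_{kl}=b_k\qquad\text{for all }k .
\end{equation}
To do so, write $\kappa_{kl}=\kappa(z_k,z_l)$. On any subset of the particles, consider the system
\[
w_k\Big(\sum_l\kappa_{kl}w_l+f_k\Big)=\hat b_k,\qquad\text{with given }\hat b_k>0,\ f_k\ge0 .
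\]
In the variables $\xi_k=\log w_k$, it is the critical point equation of
\[
\frac12\sum_{k,l}\kappa_{kl}e^{\xi_k+\xi_l}+\sum_kf_ke^{\xi_k}-\sum_k\hat b_k\xi_k .
\]
This function is coercive and its Hessian is at least $2\,\mathrm{diag}(w_k^2)$. So there is a unique positive solution, and it satisfies
\[
\hat b_k\Big/\Big(f_k+\sum_l\hat b_l^{1/2}\Big)\le w_k\le\hat b_k^{1/2}.
\]
By the implicit function theorem, $w$ is a uniformly Lipschitz function of $(\kappa,f,\hat b)$ as long as $f_k$, $\hat b_k$ and $1/\hat b_k$ stay bounded.

First solve this system on the carriers with $\hat b=1$ and $f=0$. Call the solution $\tilde w$ and set $w_l:=\sqrt m\,\theta\,\tilde w_l$. Then solve it on the atoms with $\hat b_k=b_k$ and $f_k=2\sum_{l>N}\kappa_{kl}w_l$. This gives \eqref{eq:balance}. Since $|\dot\kappa_{kl}|\le C\eps^{-1/2}$, for small $\eps$ and $k\le N<l$ we have
\begin{equation}\label{eq:weights}
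w_k\ge\frac1C,\qquad w_l\ge\frac{\sqrt m\,\theta}C,\qquad
\Big|\frac{\dot w_k}{w_k}\Big|\le\frac C{\sqrt\eps},\qquad
\Big|\frac{\dot w_l}{w_l}\Big|\le\frac1{\tau\theta}+\frac C{\sqrt\eps}.
\end{equation}
As $\omega_{kl}+\omega_{lk}=2$, summing \eqref{eq:balance} gives $\sum_{k,l}\pi_{kl}=1$. At $t=0$ and $t=1$ the carriers have weight zero, so the path joins $\nu_0$ to $\nu_1$.

\medskip\noindent\textbf{Its speed.}
The matrix $P_{kl}:=\frac12(\omega_{kl}\dot\pi_{kl}+j_{kl})$ satisfies the hypotheses of Lemma \ref{lem:flow}. Let
\[
T(t):=\sum_{k,l}\omega_{kl}\pi_{kl}\,v_k\cdot(z_l-z_k).
\]
By \eqref{eq:balance} and $\omega_{kl}+\omega_{lk}=2$,
\[
\sum_{k,l}\pi_{kl}v_k\cdot v_l+\sum_{k,l}\omega_{kl}\dot\pi_{kl}\,v_k\cdot(z_l-z_k)=\dot T+\sum_kb_k|v_k|^2 .
\]
Consider the remaining terms in Lemma \ref{lem:flow}. If $k,l$ are both atoms or both carriers, then $j_{kl}=0$ and $P_{kl}P_{lk}\ge0$, so their contribution is nonpositive. If $k\le N<l$, then $P_{kl}=\dot\pi_{kl}+j_{kl}/2$ and $P_{lk}=-j_{kl}/2$. The pairs $(k,l)$ and $(l,k)$ together contribute
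\[
j_{kl}(v_k+v_l)\cdot(z_l-z_k)+\frac\eps2j_{kl}\frac{\dot\pi_{kl}}{\pi_{kl}}+\frac\eps4\frac{j_{kl}^2}{\pi_{kl}}
=2j_{kl}\,v_k\cdot(z_l-z_k)+\frac\eps2j_{kl}\Big(\frac{\dot w_k}{w_k}+\frac{\dot w_l}{w_l}\Big)+\frac\eps4\frac{j_{kl}^2}{\pi_{kl}} .
\]
We have $|j_{kl}|\le2m\theta/\tau$. Where $j_{kl}\ne0$ we also have $\kappa_{kl}\ge\sqrt m$, and hence $\pi_{kl}\ge m\theta/C$. By \eqref{eq:weights}, the last two terms are at most $C_\tau m\sqrt\eps$. Therefore
\begin{equation}\label{eq:speed}
g_t^\eps\le\dot T+\sum_kb_k|v_k|^2+2\sum_{k\le N<l}j_{kl}\,v_k\cdot(z_l-z_k)+C_\tau m\sqrt\eps .
\end{equation}

\medskip\noindent\textbf{Its energy.}
At $t=0$ and $t=1$,
\[
T=-\frac12\sum_{k,l\le N}\pi_{kl}(v_k-v_l)\cdot(z_k-z_l)=O(e^{-\rho_0^2/\eps})=o(m).
\]
The two sums in \eqref{eq:speed} integrate to
\[
W_2^2+m\sum_{i=1}^n\Big(|q_i-p_i|^2-|v_{k_i}|^2+2v_{k_i}\cdot(p_i-x_{k_i})-2v_{k_{i+1}}\cdot(q_i-y_{k_{i+1}})\Big)+O(m\tau),
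\]
where the implied constant does not depend on $\tau$. By \eqref{eq:ell} and \eqref{eq:gain}, the sum over $i$ equals $-\Delta$. Choosing first $\tau$ and then $\eps$ small, we obtain $\En\le W_2^2-m\Delta/2$. Since $2R'^2<\gamma$, the proposition follows.
\end{proof}

\subsection{Bounding $d_\eps$ from below}

At $\eps=0$, the energy of a path is bounded below by testing against Hamilton--Jacobi subsolutions \cite{BB,Villani}. We apply this method to a smoothed midpoint of the self-transport plan. Given $\mu$, let $(X,Y)\sim\pi$ and $G\sim\mathcal N(0,\frac\eps8I)$ be independent, and set
\[
M:=\frac{X+Y}2,\qquad Z:=M+G,\qquad \Theta:=|X-Y|^2+4|G|^2=2|X-Z|^2+2|Y-Z|^2 .
\]
For a function $u$ on $\R^d$, write $\bar u(z):=\E\,u(z+G)$ and
\[
D_u:=\bar u(M)-\frac{u(X)+u(Y)}2 .
\]
Thus $D_u=0$ for affine $u$, and $\E D_u=\E\,u(Z)-\int u\,d\mu$. Along a path, all these objects are taken at $\mu_t$.

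\begin{lemma}\label{lem:test}
Let $\varphi,u$ be bounded Lipschitz functions on $[0,1]\times\R^d$. Along any admissible path, $t\mapsto\E\varphi(t,Z)$ is absolutely continuous, and for almost every $t$,
\[
2\frac d{dt}\E\varphi(Z)\le g^\eps_t+\E\Big[\Big(2\partial_t\varphi+|\nabla\varphi|^2+\frac{16}\eps(\varphi-u)^2\Big)(Z)\Big]+\frac{16}\eps\E D_u^2 .
\]
\end{lemma}

\begin{proof}
We use the standard feature map of the Gaussian kernel. Let $\ee_x(z)$ be the positive multiple of $e^{-2|z-x|^2/\eps}$ with unit norm in $L^2(\R^d)$. Then $\ee_x\ee_y$ is $\kappa(x,y)$ times the density of $\frac{x+y}2+G$. Hence $\kappa(x,\cdot)\mapsto\ee_x$ extends to an isometry from $\HH$ into $L^2(\R^d)$, which sends $\beta$ to $\psi:=\int\ee_x\,d\alpha(x)$. Moreover, $(X,Y,Z)$ has law $\ee_x(z)\ee_y(z)\,d\alpha(x)\,d\alpha(y)\,dz$. In particular $Z$ has density $\psi^2$. This gives the absolute continuity, and
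\[
2\frac d{dt}\E\varphi(Z)=2\,\E\,\partial_t\varphi(Z)+4\langle\varphi\psi,\dot\psi\rangle .
\]
Let $\psi_u:=\int u(x)\ee_x\,d\alpha(x)$. Then $\langle\psi_u,\dot\psi\rangle=\int u\dot\beta\,d\alpha=\langle u,h\rangle_{L^2(\mu)}$. By Young's inequality, \eqref{eq:metric}, and \eqref{eq:dual} applied to $2u/\eps$,
\begin{align*}
4\langle\varphi\psi,\dot\psi\rangle
&=4\langle\varphi\psi-\psi_u,\dot\psi\rangle+4\langle u,h\rangle_{L^2(\mu)}\\
&\le g_t^\eps+\frac8\eps\|\varphi\psi-\psi_u\|^2+\frac4\eps\langle u,(I-K)u\rangle_{L^2(\mu)}\\
&=g_t^\eps+\frac8\eps\E\Big[\big(\varphi(Z)-u(X)\big)\big(\varphi(Z)-u(Y)\big)+\tfrac14\big(u(X)-u(Y)\big)^2\Big]\\
&=g_t^\eps+\frac8\eps\E\Big(\varphi(Z)-\frac{u(X)+u(Y)}2\Big)^2 .
\end{align*}
Condition on $(X,Y)$. By the Gaussian Poincar\'e inequality, the conditional variance of $\varphi(Z)$ has expectation at most $\frac\eps8\E|\nabla\varphi(Z)|^2$. The conditional mean of the quantity being squared is $D_u+(\bar\varphi-\bar u)(M)$. Its square has expectation at most $2\E D_u^2+2\E(\varphi-u)^2(Z)$.
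\end{proof}

The next lemma localizes the error $D_u$ near the set where $u$ fails to be affine. Its constant does not depend on $\mu$, which is needed because a competing path may have mass on many exponential scales.

\begin{lemma}\label{lem:tail}
Let $F\subset\R^d$ be closed and nonempty, let $\delta:=\dist(\cdot,F)$, and let $0<\sigma<1$ and $\lambda\ge0$. Let $u\in C^2(\R^d)$ satisfy $\|\nabla^2u\|_{op}\le L\ind_F$. Then, with $C=C(d,\sigma)$,
\begin{align}
\E\big[D_u^2\,\ind_{\{\delta(X)\ge\lambda,\ \delta(Y)\ge\lambda\}}\big]&\le CL^2\eps^2\,\E\,e^{-2\sigma(\lambda^2+\delta(M)^2)/\eps},\label{eq:tail1}\\
\mu(F)&\le C\,\E\,e^{-2\sigma\delta(M)^2/\eps}.\label{eq:tail2}
\end{align}
\end{lemma}

\begin{proof}
We have $D_u=\E[U\mid X,Y]$, where
\[
U:=\big(u(Z)-u(M)-\nabla u(M)\cdot G\big)-\Big(\frac{u(X)+u(Y)}2-u(M)\Big).
\]
By Taylor's formula $|U|\le L\Theta/8$, and $U=0$ unless $F$ meets one of the segments $[X,Y]$ and $[M,Z]$. In the first case, $\delta(X)+\delta(Y)\le|X-Y|$. In the second case, for $\zeta\in F\cap[M,Z]$,
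\[
(\delta(X)+\delta(Y))^2\le2|X-\zeta|^2+2|Y-\zeta|^2=|X-Y|^2+4|M-\zeta|^2\le\Theta .
\]
So $\Theta\ge(\delta(X)+\delta(Y))^2$ whenever $U\ne0$, and also whenever $X\in F$. Let
\[
\Omega:=\{\Theta\ge\delta(X)^2+\delta(Y)^2+2\lambda^2\}.
\]
Both claims, the second with $\lambda=0$, will follow from
\begin{equation}\label{eq:tail3}
\E\big[(1+\Theta/\eps)^2\ind_\Omega\big]\le C\,\E\,e^{-2\sigma(\lambda^2+\delta(M)^2)/\eps}.
\end{equation}

Let $\sigma':=(1+\sigma)/2$, $\tau:=(1-\sigma')/2$ and $\xi:=e^{-\sigma'\delta^2/\eps}$. Then
\[
(1+\Theta/\eps)^2\ind_\Omega\le Ce^{(1-\tau)\Theta/\eps}\,e^{-2\sigma\lambda^2/\eps}\,\xi(X)\xi(Y).
\]
Since $\E e^{4(1-\tau)|G|^2/\eps}=\tau^{-d/2}$ and $\pi=\kappa\cdot(\alpha\otimes\alpha)$, the left-hand side of \eqref{eq:tail3} is at most
\[
Ce^{-2\sigma\lambda^2/\eps}\iint e^{-\tau|x-y|^2/\eps}\,\xi(x)\xi(y)\,d\alpha(x)\,d\alpha(y).
\]
Partition $\R^d$ into a grid of cubes $Q$ of diameter $\sqrt\eps$, and let $n_Q:=\int_Q\xi\,d\alpha$. We have $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$ and $\sum_{Q'}e^{-\tau\dist(Q,Q')^2/\eps}\le C$. So the double integral is at most $C\sum_Qn_Q^2$. As $\kappa\ge e^{-1}$ on $Q\times Q$,
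\[
\sum_Qn_Q^2\le e\,\E\big[\xi(X)\xi(Y)\ind_{\{|X-Y|\le\sqrt\eps\}}\big].
\]
On this event $\delta(X)$ and $\delta(Y)$ are at least $\delta(M)-\sqrt\eps$. Since $\sigma<\sigma'$, this gives $\xi(X)\xi(Y)\le Ce^{-2\sigma\delta(M)^2/\eps}$ and proves \eqref{eq:tail3}.
\end{proof}

To absorb the error, we make the subsolution strict outside balls of a smaller radius $\rho$. This costs about $e^{-4\rho^2/\eps}$ at the endpoints. For part (i) of Proposition \ref{prop:lower}, any $\rho<R/\sqrt2$ will do, and this is how the exponent $2R^2$ arises.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Put $\lambda:=0$ in case (i) and $\lambda:=R-s$ in case (ii). Choose $\rho,\eta>0$ and $\sigma\in(0,1)$ with
\begin{equation}\label{eq:param}
\gamma<4\rho^2,\qquad4(\rho+2\eta)^2\le2\sigma(R^2+\lambda^2),\qquad R+3\eta<R_* .
\end{equation}
Since $\lambda<R$, we have $\rho+2\eta<R$. Throughout the proof $\eps$ is small; in particular $\PP(|G|\le\eta)\ge\frac12$.

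\medskip\noindent\textbf{The test functions.}
Let $\varphi^0$ be given by Lemma \ref{lem:HJ} with radius $R+3\eta$. Fix a smooth $\vartheta\colon\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\eta,\infty)$. For $a\in\{\rho,R\}$, define
\[
\chi_a(t,z):=\prod_{k=1}^N\vartheta\big(|z-z_k(t)|-a\big)^2 .
\]
Then $\chi_a=0$ on $\{r_t\le a\}$, $\chi_a=1$ on $\{r_t\ge a+\eta\}$, and $|\nabla\chi_a|^2\le C\chi_a$. The derivatives of the $k$-th factor are supported where $\nabla\varphi^0=v_k$. Hence $\partial_t\chi_a+\nabla\varphi^0\cdot\nabla\chi_a=0$. For a constant $A\ge0$ chosen below, set
\[
u:=\varphi^0-A\eps t\,\chi_R,\qquad\varphi:=u-\frac{\eps t}{32}\chi_\rho .
\]
Then $\frac{16}\eps(\varphi-u)^2\le\frac\eps{64}\chi_\rho$, and almost everywhere
\[
2\partial_t\varphi+|\nabla\varphi|^2\le-2A\eps\chi_R-\frac\eps{16}\chi_\rho+\eps^2\Big|A\nabla\chi_R+\frac1{32}\nabla\chi_\rho\Big|^2\le-A\eps\chi_R-\frac\eps{32}\chi_\rho .
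\]
Lemma \ref{lem:test} yields
\begin{equation}\label{eq:calib}
2\frac d{dt}\E\varphi(Z)\le g_t^\eps+\frac{16}\eps\E D_u^2-A\eps\,\E\bar\chi_R(M)-\frac\eps{64}\E\bar\chi_\rho(M).
\end{equation}

\medskip\noindent\textbf{A pointwise comparison.}
Let $F:=\{r_t\ge R\}$, $\delta:=\dist(\cdot,F)$ and $\Psi:=e^{-2\sigma(\lambda^2+\delta^2)/\eps}$. We claim that
\begin{equation}\label{eq:compare}
\Psi\le2\bar\chi_\rho+e^{-4\rho^2/\eps}\qquad\text{on }\R^d .
\end{equation}
If $\delta(z)\ge R$, this follows from \eqref{eq:param}. Otherwise, start at a point of $F$ nearest to $z$ and move towards $z$ by the distance $\min\{\delta(z),R-\rho-2\eta\}$. The resulting point $z'$ has $r_t(z')\ge\rho+2\eta$, so $\chi_\rho=1$ on $B(z',\eta)$. Also
\[
|z-z'|=\big(\delta(z)-R+\rho+2\eta\big)_+\le\frac{\rho+2\eta}R\,\delta(z).
\]
By \eqref{eq:param} and $\delta(z)<R$, we get $4|z-z'|^2\le2\sigma(\delta(z)^2+\lambda^2)$. Shifting the Gaussian density and using the symmetry of the ball,
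\[
\bar\chi_\rho(z)\ge\PP\big(z+G\in B(z',\eta)\big)\ge e^{-4|z-z'|^2/\eps}\,\PP(|G|\le\eta)\ge\tfrac12\Psi(z).
\]
This proves \eqref{eq:compare}. Consequently, for any fixed $C$ and small $\eps$,
\begin{equation}\label{eq:absorb}
C\eps^3\,\E\Psi(M)-\frac\eps{64}\E\bar\chi_\rho(M)\le e^{-4\rho^2/\eps}.
\end{equation}

\medskip\noindent\textbf{Case (i).}
Let $\delta'$ be the distance to $\{r_t\ge R+3\eta\}$, a set that contains the support of $\nabla^2\varphi^0$. The support of $\nabla^2\chi_R$ lies in $F$. Applying \eqref{eq:tail1} separately to $\varphi^0$ and $\chi_R$ gives
\[
\frac{16}\eps\E D_u^2\le C_0\,\eps\,\E e^{-2\sigma\delta'(M)^2/\eps}+CA^2\eps^3\,\E\Psi(M),
\]
where $C_0$ does not depend on $A$. If $r_t(z)\ge R+2\eta$, then $\bar\chi_R(z)\ge\frac12$. If $r_t(z)<R+2\eta$, then $\delta'(z)\ge\delta(z)+\eta$, because $r_t$ is $1$-Lipschitz. So for small $\eps$,
\[
e^{-2\sigma\delta'^2/\eps}\le2\bar\chi_R+\eps^2\Psi .
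\]
Take $A:=2C_0$. By \eqref{eq:tail2} we also have $\mu_t(F)\le C\,\E\Psi(M)$. Now \eqref{eq:calib} and \eqref{eq:absorb} give
\begin{equation}\label{eq:casei}
2\frac d{dt}\E\varphi(Z)\le g_t^\eps+e^{-4\rho^2/\eps}-\eps^3\mu_t(r_t\ge R).
\end{equation}

\medskip\noindent\textbf{Case (ii).}
Take $A:=0$, so that $u=\varphi^0$. On the event $\{r_t(X)\le s,\ r_t(Y)\le s\}$, both $\delta(X)$ and $\delta(Y)$ are at least $\lambda>0$. There we apply \eqref{eq:tail1} with some $\sigma_1\in(\sigma,1)$, which gains a factor $e^{-2(\sigma_1-\sigma)\lambda^2/\eps}\le\eps^2$. The complementary event has probability at most $2\mu_t(r_t>s)$, and $|D_u|\le C$. Hence
\[
\frac{16}\eps\E D_u^2\le C\eps^3\,\E\Psi(M)+\frac C\eps\mu_t(r_t>s).
\]
By \eqref{eq:calib} and \eqref{eq:absorb},
\begin{equation}\label{eq:caseii}
2\frac d{dt}\E\varphi(Z)\le g_t^\eps+e^{-4\rho^2/\eps}+\frac C\eps\mu_t(r_t>s).
\end{equation}

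\medskip\noindent\textbf{The endpoints.}
Let $t\in\{0,1\}$. The function $\varphi$ is bounded uniformly in $\eps$ and equals $\ell_k+c_k$ on $B(z_k,\rho)$. Condition on $(X,Y)=(z_k,z_l)$. If $|z_k-z_l|\ge2\rho$, then $\Theta\ge4\rho^2$. Otherwise the interiors of the two balls overlap, so $\varphi$ agrees on both with the affine function $\ell:=\ell_k+c_k$. In that case $D_\varphi=\E[(\varphi-\ell)(Z)\mid X,Y]$. The integrand vanishes unless $Z$ lies outside both balls, which again forces $\Theta\ge4\rho^2$. Thus
\[
|\E D_\varphi|\le C\,\E\big[(1+|G|)\ind_{\{\Theta\ge4\rho^2\}}\big].
\]
The atoms of $\alpha$ have mass at most one, so $\PP(X=z_k,\,Y=z_l)\le\kappa(z_k,z_l)$. It follows that $\E e^{\sigma_2\Theta/\eps}\le N^2(1-\sigma_2)^{-d/2}$ for every $\sigma_2\in(0,1)$. Since $\gamma<4\rho^2$ and $4|G|^2\le\Theta$, we conclude that $\E D_\varphi=o(e^{-\gamma/\eps})$. By the last claim of Lemma \ref{lem:HJ},
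\[
2\,\E\varphi(Z)\big|_{t=1}-2\,\E\varphi(Z)\big|_{t=0}=W_2^2+o(e^{-\gamma/\eps}),
\]
with an error that does not depend on the path. Integrating \eqref{eq:casei} and \eqref{eq:caseii} over $[0,1]$ proves (i) and (ii).
\end{proof}

\section{Support of the Sinkhorn geodesics}\label{sec:geod}

The same estimates show that mass far from the particles is present in every minimizer.

\begin{theorem}\label{thm:geod}
Suppose $R_*>0$. For each $\eps$, let $(\mu_t^\eps)$ be any minimizing geodesic from $\nu_0$ to $\nu_1$, and set $\Sigma^\eps(s):=\int_0^1\mu_t^\eps(r_t>s)\,dt$. Then for every $s\in(0,R_*)$,
\begin{equation}\label{eq:stray}
-2R_*^2\le\liminf_{\eps\to0}\eps\log\Sigma^\eps(s)\le\limsup_{\eps\to0}\eps\log\Sigma^\eps(s)\le-2s^2 .
\end{equation}
Moreover, for all small $\eps$, the support of $\mu_t^\eps$ has more than $N$ points for a set of times of positive measure.
\end{theorem}

The two bounds in \eqref{eq:stray} meet as $s\uparrow R_*$.

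\begin{remark}
Here $\nu_0$ and $\nu_1$ have exactly $N$ atoms. For small $\eps$, no path of $N$ particles between them is minimizing, even if the weights are allowed to vary in time. In particular, this excludes the geodesics of the particle manifolds of \cite{MX}, although the Christoffel symbols of those manifolds converge to the Wasserstein ones.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:geod}]
By Theorem \ref{thm:main}, the geodesic has energy $d_\eps^2<W_2^2$ for small $\eps$. Proposition \ref{prop:lower}(i) with $R=s$ then gives $\Sigma^\eps(s)\le\eps^{-3}e^{-\gamma/\eps}$ for every $\gamma<2s^2$ and small $\eps$. This is the upper bound in \eqref{eq:stray}.

For the lower bound, choose $R\in(s,R_*)$ close to $R_*$, and $\gamma$ with $2R_*^2<\gamma<2R^2+2(R-s)^2$. Proposition \ref{prop:lower}(ii) and Theorem \ref{thm:main} give
\[
\frac C\eps\,\Sigma^\eps(s)\ge W_2^2-d_\eps^2-e^{-\gamma/\eps}=e^{-(2R_*^2+o(1))/\eps}.
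\]

It remains to count support points. By Lemma \ref{lem:radius}(iv), we can fix $s\in(0,R_*)$ such that the balls $B(z_k(t),s)$ are disjoint for every $t$. Since $\Sigma^\eps(s)>0$, it suffices to show that each of these balls has positive mass at every time.

Fix $k$ and $t_0\in[0,1]$. Let $f(t,z):=f_0(z-z_k(t))$, where $f_0$ is smooth, supported in $B(0,s/2)$, and $f_0(0)=1$. Let $\varphi^0$ be given by Lemma \ref{lem:HJ} with radius $s$. Then $\partial_tf+\nabla\varphi^0\cdot\nabla f=0$. Apply Lemma \ref{lem:test} with $\varphi=u=\varphi^0-\sqrt\eps f$ on $[0,t_0]$, and with $\varphi=u=\varphi^0$ on $[t_0,1]$. In both cases $2\partial_t\varphi+|\nabla\varphi|^2\le C\eps$. Also, \eqref{eq:tail1} with $F=\R^d$ and $\lambda=0$ gives $\E D_u^2\le C\eps^2$, and hence $|\E\,u(Z)-\int u\,d\mu_t^\eps|\le C\eps$ for every $t$. Integrating over the two intervals and adding,
\[
d_\eps^2\ge W_2^2+2\sqrt\eps\Big(a_k-\int f(t_0,\cdot)\,d\mu_{t_0}^\eps\Big)-C\eps .
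\]
Since $d_\eps<W_2$, we obtain $\int f(t_0,\cdot)\,d\mu^\eps_{t_0}\ge a_k-C\sqrt\eps$. For small $\eps$ this is positive for all $k$ and $t_0$.
\end{proof}

\end{document}
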